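# The complexity of smooth exact penalty subproblems for linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Ma and Zhou introduced a class of smooth exact penalty functions, indexed by two scalar functions $\phi$ and $\beta$, and an algorithm built on it. We study the cost of one subproblem of that algorithm for linear programs on a bounded box, with zero shift vector. Let $\phi$ be smooth and polynomial-time computable, and let $\beta(\varepsilon)=\varepsilon^b$ with rational $0<b<1$, which includes their choice $\sqrt\varepsilon$. Then the subproblem is NP-hard and can have exponentially many infeasible local minimizers. For objectives of bounded range, $O(\delta^{-1/2}\log(1/\delta))$ convex programs give a $\delta$-optimal solution, and under the Strong Exponential Time Hypothesis no algorithm improves the exponent $1/2$. The lower bounds extend to every smooth, computable, non-oscillating $\beta$ that gives exactness at a point where the classical norm penalty fails. Oscillation is a real exception. For each of the six functions $\phi$ of Wang, Ma and Zhou, a perturbation of $\sqrt\varepsilon$ by less than $0.4\%$ preserves exactness and reduces the subproblem to $O(\log(1/\delta))$ convex programs.

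**Keywords** Smooth exact penalty function · Penalty function algorithms · NP-hardness · Fine-grained complexity

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60

## 1 Introduction

A penalty method replaces a constrained problem by subproblems with simpler constraints. If the penalty function is exact, finitely many subproblems suffice. Termination theorems count these subproblems and take their solution for granted. Here we ask what a single one costs.

Consider

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad F(x)=0,\quad x\in[u,v]\subset\mathbb R^n,$$

where $F$ has $m$ components. Extending a construction of Huyer and Neumaier [6], Wang, Ma and Zhou [15] associate with $(P)$ the function

$$\widetilde f_\sigma(x,\varepsilon)=\begin{cases}f(x),&\varepsilon=0,\ F(x)=0,\\ f(x)+\dfrac{\phi(\|F(x)-\varepsilon\omega\|^2)}{2\varepsilon}+\sigma\beta(\varepsilon),&\varepsilon>0,\ \|F(x)-\varepsilon\omega\|^2<a,\\ +\infty,&\text{otherwise.}\end{cases}\tag{1.1}$$

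Here $a\in(0,+\infty]$, and $\phi$ is convex and continuously differentiable on $[0,a)$ with $\phi(0)=0$ and $\phi'(0)>0$. The function $\beta$ is continuous on $[0,\bar\varepsilon]$, continuously differentiable on $(0,\bar\varepsilon]$, and zero at zero. The subproblem $(\widetilde P_\sigma)$ is to minimize (1.1) over $[u,v]\times[0,\bar\varepsilon]$.

Three results of [15] concern us. Theorem 3.1 there shows that, for large $\sigma$, local minimizers with finite value have $\varepsilon=0$. It assumes $\beta'\ge\beta_1>0$, a bounded objective gradient and a constraint qualification. Theorem 4.1 transfers local exactness from $f+\gamma\Phi(\|F\|)$ to (1.1) when $\beta(\varepsilon)\ge\Phi(\sqrt\varepsilon)$, a condition that forces $\beta(\varepsilon)\ge\sqrt\varepsilon$ near zero. Theorem 5.1 gives finite termination of an algorithm that minimizes (1.1) globally and increases $\sigma$ until $\varepsilon=0$. The experiments in [15] use $\beta=\sqrt\varepsilon$ and find little difference between three choices of $\phi$.

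Dolgopolik [1–3] later developed the exactness theory of these functions. In particular, he related their exactness to that of standard nonsmooth penalty functions [2]. We show that members of the class with the same exactness properties can differ exponentially in the cost of their subproblems.

In the following summary, $\omega=0$, the box is bounded, and $\phi,\beta$ are smooth and polynomial-time computable with $\beta'\ge\beta_1>0$. We write $\Omega=\max_{[u,v]}f-\min_{[u,v]}f$.

(i) Let $\beta=\varepsilon^b$ with rational $0<b<1$. For every $\phi$ and every rational $\sigma>0$, the subproblem of a *linear* program is NP-hard. So is predicting whether the algorithm of [15] continues past that subproblem. There can be $2^{k}$ infeasible local minimizers in $O(k)$ variables (Theorem 3.1 and Corollary 4.1).

(ii) For these $\beta$, a grid search finds a $\delta$-optimal solution with $(\Omega/\delta)^{1/2}$ convex programs, up to a logarithm. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller exponent (Theorems 3.1 and 5.1).

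(iii) Suppose that $(\varepsilon^2\beta')'$ has no zeros near $0$, and that (1.1) is exact at even one point where $f+\gamma\|F\|$ is not. Then its subproblem is NP-hard for linear programs and obeys the same SETH bound (Theorem 4.1).

(iv) The non-oscillation condition in (iii) cannot be dropped. An explicit small perturbation of $\varepsilon^b$ keeps its exactness properties and needs only logarithmically many convex programs. This holds whenever $\phi(r^2)^p$ is convex for some $p<1$, and so for all six examples in [15] (Theorem 5.2).

The closest complexity results concern problems with one nonconvex direction. Pardalos and Vavasis [11] proved NP-hardness for quadratic programs with one negative eigenvalue, and Matsui [9] proved it for a product of two linear functions. From them we take the idea of storing a Boolean vector in the digits of one number and linearizing its square. Our lifted variables are in the spirit of Sherali and Adams [13]. The new step is Lemma 3.1, which lets us treat any smooth function with a negative second derivative while losing almost nothing in the exponent of the gap. Hardness for sums of many concave powers, as in [4], does not cover (1.1), which has only one concave term. On the algorithmic side, a $\delta^{-1/2}$ grid appears in Vavasis [14]; see also [10]. The idea behind (iv), approximating a concave function by logarithmically many pieces, is used by Magnanti and Stratila [8].

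Section 2 eliminates $\varepsilon$ and fixes the computational model. Section 3 proves the lower bounds, and Section 4 identifies the penalty functions to which they apply. Section 5 gives the upper bounds, and Section 6 treats the examples of [15].

## 2 The reduced penalty function

We take $\omega=0$; other shifts are discussed in Remark 3.1. After rescaling, $\bar\varepsilon=1$. We assume throughout that $\beta'\ge\beta_1>0$, and that $\phi(t)\to+\infty$ as $t\uparrow a$, as in every example of [15].

Following the reduction in [2], we minimize over $\varepsilon$ first. Put

$$\Psi(r)=\min_{0<\varepsilon\le1}\Big\{\frac{\phi(r^2)}{2\varepsilon}+\sigma\beta(\varepsilon)\Big\},\qquad 0<r<\sqrt a,\tag{2.1}$$

with $\Psi(0)=0$ and $\Psi(r)=+\infty$ for $r\ge\sqrt a$. Then

$$\bar f(x):=f(x)+\Psi(\|F(x)\|)=\min_{0\le\varepsilon\le1}\widetilde f_\sigma(x,\varepsilon).$$

A local minimizer $x$ of $\bar f$ with finite value gives a local minimizer $(x,\varepsilon)$ of $(\widetilde P_\sigma)$. It has $\varepsilon>0$ exactly when $F(x)\ne0$.

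**Lemma 2.1** *The function $\Psi$ is continuous on $[0,\sqrt a)$ and locally Lipschitz on $(0,\sqrt a)$. Every minimizer in (2.1) satisfies*

$$2\sigma\beta_1\varepsilon^2\le\phi(r^2).\tag{2.2}$$

*Moreover, $\Psi(r)-\nu r$ is nondecreasing, where $\nu=\sqrt{\sigma\beta_1\phi'(0)/2}$.*

*Proof* The minimum in (2.1) is a finite concave function of $\phi(r^2)$ that tends to zero with $\phi(r^2)$. This gives the first assertion. At a minimizer the derivative in $\varepsilon$ is nonpositive, which gives (2.2).

Let $0\le r'<r$ and let $\varepsilon$ be a minimizer for $r$. Convexity gives $\phi(r'^2)\le(r'/r)\phi(r^2)$ and $\phi(r^2)\ge\phi'(0)r^2$. Hence, by (2.2),

$$\Psi(r)-\Psi(r')\ge\Big(1-\frac{r'}r\Big)\frac{\phi(r^2)}{2\varepsilon}\ge\nu(r-r').\qquad\square$$

We call $(P)$ a *convex instance* if it is feasible, its box is bounded, $f$ is convex and continuous, and $F$ is affine. Since $\Psi(r)\to+\infty$ as $r\uparrow\sqrt a$, the subproblem then has a global minimizer. A point is *$\delta$-optimal* if its value exceeds the minimum by at most $\delta$.

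A *linear instance* is a convex instance with affine $f$ and rational data. We write $L$ for the binary length of the data and of $\delta$. The functions $\phi,\beta$ and the rational number $\sigma>0$ are fixed and are not part of the input.

A function is *computable* on a set if its value at a rational point of the set can be found within $2^{-N}$ in time polynomial in $N$ and the length of the point. We use three standard statements.

- **(F1)** Suppose that $G$ is a rational affine map and $X=\{x\in[0,1]^n\mid G(x)=0\}$ is nonempty. Then $\operatorname{dist}_\infty(x,X)\le H\|G(x)\|$ on $[0,1]^n$, where $H=2^{\mathrm{poly}}$ for a fixed polynomial in the length of the data [12, Theorem 10.5].
- **(F2)** A computable convex function on a rational box, with a Lipschitz constant of polynomial binary length, can be minimized within $\delta$ in polynomial time [5, Sect. 4.3].
- **(F3)** SETH [7] implies that for no $c<1$ can satisfiability of CNF formulas in $N$ variables be decided in time $2^{cN}$ times a polynomial in the length of the formula.

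## 3 Lower bounds for linear programs

One point of strict concavity of $\Psi$ is enough for hardness.

**Assumption (H)** There is a rational $r_0\in(0,\sqrt a)$ such that $\Psi$ is $C^\infty$ and computable near $r_0$, and $\Psi''(r_0)<0$.

Fix an integer $\ell\ge1$ and set

$$Z=\{0,\dots,2^\ell-1\},\qquad B=2^{\ell+3},\qquad d=2\ell+8.$$

We identify an assignment of $k\ell$ Boolean variables with a string of digits $(z_1,\dots,z_k)\in Z^k$.

Introduce real variables $y_{j,z,i}$ for $1\le j\le k$, $z\in Z$ and $0\le i\le d$. They define linear functionals on polynomials in $s$ of degree at most $d$ by

$$E_{j,z}[s^i]=y_{j,z,i},\qquad E_j=\sum_{z\in Z}E_{j,z}.$$

Let $\mathcal K$ be the polyhedral cone given by

$$0\le y_{j,z,i}\le8^{-i}y_{j,z,0},\qquad E_k[s^i]=0\quad(1\le i\le d),\tag{3.1}$$

and, for $2\le j\le k$ and all polynomials $S$ of degree at most $d$,

$$E_{j-1}[S(s)]=\sum_{z\in Z}E_{j,z}\Big[S\Big(\frac{z+s}B\Big)\Big].\tag{3.2}$$

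For $j=1$, (3.2) is the definition of $E_0$. Put $\lambda(y)=E_0[1]$. On $\mathcal K$ we have $E_j[1]=\lambda(y)$ for all $j$, so every coordinate of $y$ lies in $[0,\lambda(y)]$.

Each digit string gives a point of $\mathcal K$ with $\lambda=1$. Indeed, let $s_j=\sum_{l>j}z_lB^{j-l}\in[0,1/8]$, and set

$$y_{j,z_j,i}=s_j^i,\qquad y_{j,z,i}=0\quad(z\ne z_j).\tag{3.3}$$

At this point $E_j[S]=S(s_j)$ for $0\le j\le k$. The next lemma shows that a general point satisfies Jensen's inequality, with a margin if its digits are fractional.

**Lemma 3.1** *Let $R(s)=s^2+\sum_{i=3}^dc_is^i$ with $\sum_i i(i-1)|c_i|\le1/2$. Let $y\in\mathcal K$ with $\lambda(y)=1$, and put*

$$\bar s=E_0[s],\qquad w(y)=\sum_{j=1}^k\Big(1-\max_zy_{j,z,0}\Big).$$

*Then $\bar s\in[0,1/8]$ and*

$$E_0[R]\ge R(\bar s)+\tfrac1{16}B^{-2k}w(y).$$

*Proof* For each $j$, the numbers $\pi_{j,z}=y_{j,z,0}$ form a probability distribution on $Z$. Let $\bar z_j$ and $V_j$ be its mean and variance. Two independent samples $z,z'$ are integers, so

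$$\Pr(z\ne z')\le\mathbb E|z-z'|\le\mathbb E(z-z')^2=2V_j.$$

Consequently,

$$\sum_z\pi_{j,z}|z-\bar z_j|\le2V_j,\qquad1-\max_z\pi_{j,z}\le2V_j.\tag{3.4}$$

Put $\xi_j=\sum_{l\le j}\bar z_lB^{-l}$ and $\xi_{j,z}=\xi_{j-1}+zB^{-j}$. All these numbers lie in $[0,1/8]$, and (3.1)–(3.2) give $\bar s=\xi_k$. Define

$$T_j=E_j[R(\xi_j+B^{-j}s)].$$

Then $T_0=E_0[R]$ and $T_k=R(\bar s)$. By (3.2) and Taylor's formula,

$$T_{j-1}-T_j=\sum_{i=0}^d\frac{B^{-ij}}{i!}\sum_z\big(R^{(i)}(\xi_{j,z})-R^{(i)}(\xi_j)\big)y_{j,z,i}.\tag{3.5}$$

Since $R''\ge3/2$ on $[0,1]$, the term $i=0$ is at least $\frac34B^{-2j}V_j$.

For the other terms, let $\widehat R$ be obtained from $R$ by taking absolute values of the coefficients. Then $\widehat R''\le5/2$ on $[0,1]$, and

$$|R^{(i)}(\xi_{j,z})-R^{(i)}(\xi_j)|\le B^{-j}|z-\bar z_j|\,\widehat R^{(i+1)}(1/8).$$

Furthermore,

$$\sum_{i\ge1}\frac{(B^{-j}/8)^i}{i!}\widehat R^{(i+1)}(1/8)=\widehat R'\Big(\frac{1+B^{-j}}8\Big)-\widehat R'\Big(\frac18\Big)\le\frac5{16}B^{-j}.$$

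By (3.1) and (3.4), the terms $i\ge1$ in (3.5) therefore have total absolute value at most $\frac58B^{-2j}V_j$. Thus $T_{j-1}-T_j\ge\frac18B^{-2j}V_j$. Sum over $j$ and use (3.4) again. $\square$

Say that a vector with coordinates $y_{j,z,i}$, and possibly others, *displays* the assignment $(z_1,\dots,z_k)$ if

$$y_{j,z_j,0}\ge y_{j,z,0}+1/10\quad\text{for all }j\text{ and all }z\ne z_j.$$

In the rest of this section, implied constants depend only on $\ell$, $r_0$ and the fixed penalty function.

**Lemma 3.2** *Let (H) hold and let $k$ be sufficiently large. From a CNF formula in $k\ell$ variables one can construct, in polynomial time, a linear instance with $\Omega=O(1)$ and a rational $g=\Theta(2^{-dk})$ such that:*

(a) *every satisfying assignment is displayed by a point with $\bar f\le g/50$;*

(b) *every point of the box with $\bar f\le g/4$ displays a satisfying assignment;*

(c) *every feasible point has $\bar f\ge g/2$.*

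*If $\Psi(r)/r$ is nonincreasing on $(0,r')$ for some $r'>r_0$, one can also arrange that:*

(d) *when the formula is unsatisfiable, every global minimizer of $\bar f$ is feasible.*

*Proof* **Step 1: a polynomial model.** Let $h=2^{-k}$ and $\zeta=h^{d+1}$. Since $d$ is fixed, finite differences give $\Psi(r_0),\dots,\Psi^{(d)}(r_0)$ within $O(\zeta)$ in polynomial time. Taylor's formula then yields a rational polynomial

$$\Pi(s)=\Pi_0+\Pi_1s-\gamma R(s),\qquad R(s)=s^2+\sum_{i=3}^dc_is^i,$$

with $\gamma=\Theta(h^2)$ positive, $c_i=O(h)$, and

$$|\Psi(r_0+hs)-\Pi(s)|=O(\zeta)\qquad(0\le s\le1).\tag{3.6}$$

Lemma 3.1 applies to $R$ for large $k$. Set $g=\gamma B^{-2k}/16$. Then $g=\Theta(h^d)$, so $\zeta/g\to0$.

Choose a rational constant $C_0\ge0$ such that

$$\Psi(\lambda t)\ge\lambda\Psi(t)-C_0(1-\lambda)\tag{3.7}$$

for $\lambda\in[0,1]$ and $t$ near $r_0$. It exists by Lipschitz continuity for $\lambda\ge1/2$, and by $\Psi\ge0$ for $\lambda\le1/2$. Under the hypothesis of (d), take $C_0=0$.

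**Step 2: the instance.** Let $Y$ consist of the points $y\in\mathcal K$ with $\lambda(y)\le1$ that satisfy, for every clause,

$$\sum_{(j,z)}y_{j,z,0}\ge\lambda(y).\tag{3.8}$$

The sum runs over the pairs $(j,z)$ for which giving block $j$ the value $z$ makes a literal of the clause true. The polytope $Y$ contains $0$ and is closed under multiplication by numbers in $[0,1]$.

Adding scaled slack variables, write $Y$ as the projection of $\{x\in[0,1]^n\mid G(x)=0\}$ with $G$ rational and affine. Define

$$r(x)=E_0[r_0+hs],\qquad f(x)=-E_0[\Pi]+(C_0+g/2)(1-\lambda).$$

These affine functions involve only the $O(1)$ variables $y_{1,z,i}$, with $O(1)$ coefficients. Hence $\Omega=O(1)$. With $H$ from (F1), the constraint map is

$$F(x)=\big(r(x),\ H\zeta^{-2}G(x)\big).$$

On $Y$ we have $r\ge r_0\lambda$. The feasible set is therefore nonempty, and its points have $y=0$ and value $C_0+g/2$. This proves (c).

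A satisfying assignment gives the point (3.3) of $Y$. Its penalty value is $\Psi(r_0+hs_0)-\Pi(s_0)=O(\zeta)$. This proves (a).

**Step 3: moving to $Y$.** Let $x\in[0,1]^n$ have finite penalty value. Let $y(x)$ be its $y$-part and $\rho=\|F(x)\|$. By (F1) there is $y'\in Y$ with $\|y'-y(x)\|_\infty\le\zeta^2\rho$. Hence $r(y')\le\rho+O(\zeta^2\rho)$.

If $r(y')>\rho$, multiply $y'$ by $\rho/r(y')$. This moves each coordinate by at most $(r(y')-\rho)/r_0$. In either case, for large $k$ we obtain $\hat y\in Y$ with

$$\hat r:=r(\hat y)\le\rho,\qquad\|\hat y-y(x)\|_\infty\le\zeta\rho,\qquad|f(\hat y)-f(x)|\le\zeta\rho.\tag{3.9}$$

**Step 4: a lower bound on $\bar f(x)$.** Let $\lambda=\lambda(\hat y)$. If $\lambda>0$, put $y=\hat y/\lambda\in Y$, $w=w(y)$ and $t=r(y)\in[r_0,r_0+h]$. If $\lambda=0$, the terms with a factor $\lambda$ below are absent.

Lemma 3.1 and (3.6) give $f(y)+\Psi(t)\ge gw-O(\zeta)$. Since $\hat r=\lambda t$, (3.7) yields

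$$f(\hat y)+\Psi(\hat r)\ge\lambda\big(gw-O(\zeta)\big)+(1-\lambda)g/2.$$

By (3.9) and Lemma 2.1,

$$\bar f(x)\ge f(\hat y)+\Psi(\hat r)-\zeta\lambda t+(\nu-\zeta)(\rho-\hat r).$$

For large $k$ it follows that

$$\bar f(x)\ge\lambda g\Big(w-\frac1{50}\Big)+(1-\lambda)\frac g2+\frac\nu2(\rho-\hat r).\tag{3.10}$$

When $\lambda>0$, choose in each block a digit of largest weight $y_{j,z,0}$. If this assignment violates a clause, then none of its digits occurs in the sum (3.8) for that clause. Hence

$$w<1\quad\Longrightarrow\quad\text{the chosen assignment is satisfying.}\tag{3.11}$$

Suppose that $\bar f(x)\le g/4$. Then (3.10) gives $\lambda\ge0.4$, $w\le0.3$ and $\rho=O(1)$. In each block of $\hat y$, the largest weight exceeds every other weight by at least $0.16$. By (3.9), $x$ displays the chosen assignment, and (3.11) proves (b).

Finally, let $C_0=0$ and let the formula be unsatisfiable. By (3.11), $w\ge1$ whenever $\lambda>0$. If $\rho>0$, then either $\lambda>0$ or $\rho-\hat r>0$, and (3.10) gives $\bar f(x)>g/2$. Feasible points have value $g/2$, so (d) holds. $\square$

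**Theorem 3.1** *Let (H) hold.*

(1) *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a $\delta$-optimal solution of $(\widetilde P_\sigma)$ for all linear instances in time $L^{O(1)}$.*

(2) *Under SETH, no algorithm does so in time $(1+\Omega/\delta)^\kappa L^{O(1)}$ with a constant $\kappa<1/2$.*

(3) *For every large $k$, there is a linear instance with $O(k)$ variables and equations whose subproblem has at least $2^k$ local minimizers with finite value, $\varepsilon>0$ and $F(x)\ne0$.*

(4) *Suppose also that $\Psi(r)/r$ is nonincreasing on $(0,r')$ for some $r'>r_0$. Then it is NP-hard to distinguish linear instances for which all global minimizers have $\varepsilon>0$ from those for which all have $\varepsilon=0$.*

*Proof* Given a formula in $N$ variables, pad it to $k\ell=N+O(1)$ variables. Apply Lemma 3.2 and take $\delta=g/8$. If the formula is satisfiable, every $\delta$-optimal $(x,\varepsilon)$ has

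$$\bar f(x)\le g/50+g/8<g/4.$$

Thus $x$ displays a satisfying assignment. Reading off this assignment and checking it decides satisfiability, which proves (1).

In this reduction $\Omega/\delta=O(2^{(2+8/\ell)N})$. Given $\kappa<1/2$, fix $\ell$ with $\kappa(2+8/\ell)<1$. Then (F3) proves (2).

For (3), take $\ell=1$ and no clauses. By (a) and (b), the set $\{\bar f\le g/4\}$ is a union of $2^k$ disjoint compact sets, one for each displayed assignment. Each contains a point of value at most $g/50$. A minimizer of $\bar f$ over one of these sets is therefore a local minimizer over the box. It is infeasible by (c).

For (4), parts (a) and (c) show that all global minimizers are infeasible when the formula is satisfiable. Part (d) covers the other case. $\square$

**Remark 3.1** A shift prescribed in advance does not remove the hardness. Let $\omega\in\mathbb Q^{m+1}$ be nonzero with rational norm. A Householder reflection gives a rational isometry $U:\mathbb R^m\to\omega^\perp$. Replace $F(x)$ by $UF(x)+x_0\omega$, with a new variable $x_0\in[0,1]$. The argument of $\phi$ becomes $\|F(x)\|^2+(x_0-\varepsilon)^2\|\omega\|^2$, and minimizing over $x_0$ recovers the unshifted subproblem.

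**Remark 3.2** Parts (1)–(3) persist under the Mangasarian–Fromovitz constraint qualification. Add to each equation its own new variable, confined to $[-\zeta/m,\zeta/m]$. The Jacobian then has full rank and some feasible point is interior to the box, so the qualification holds at every feasible point. The two errors in (3.9) increase by $O(\zeta)$, and (3.10) loses $O(\zeta)=o(g)$. Hence (a) and (b) still hold, and feasible points still have value greater than $g/4$.

## 4 Classification of the penalty functions

Call $(\phi,\beta)$ *regular* if the two functions are $C^\infty$ on $(0,a)$ and $(0,1)$, respectively, and computable on compact subintervals. Put $\theta(\varepsilon)=\varepsilon^2\beta'(\varepsilon)$. The derivative of the objective in (2.1) is

$$\big(\sigma\theta(\varepsilon)-\phi(r^2)/2\big)/\varepsilon^2.\tag{4.1}$$

**Lemma 4.1** *Let $(\phi,\beta)$ be regular, with $\theta'>0$ on $(0,\varepsilon_1)$ for some $\varepsilon_1\le1$. Suppose that all minimizers in (2.1) lie in $(0,\varepsilon_1)$ for $0<r<r_1$. If $\Psi$ is not convex on $[0,r_1)$, then (H) holds with $r_0<r_1$.*

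*Proof* By (4.1), the minimizer is $\varepsilon(r)=\theta^{-1}(\phi(r^2)/(2\sigma))$. Thus $\Psi$ is $C^\infty$ on $(0,r_1)$, and nonconvexity gives a rational $r_0$ with $\Psi''(r_0)<0$.

At $\varepsilon(r_0)$, the objective in (2.1) has second derivative $\sigma\theta'/\varepsilon^2>0$. For $r$ near $r_0$ it is therefore convex on a fixed interval containing $\varepsilon(r)$. By (F2), $\Psi$ is computable near $r_0$. $\square$

**Theorem 4.1** *Let $(\phi,\beta)$ be regular.*

(1) *Suppose that $\theta'>0$ on $(0,1)$. Then either $\bar f$ is convex for every convex instance, or (H) holds.*

(2) *Suppose that $\theta'$ has no zeros near $0$. Suppose also that some problem $(P)$ has a feasible point $x^*$ such that $(x^*,0)$ locally minimizes $\widetilde f_{\sigma'}$ for some $\sigma'>0$, while $x^*$ locally minimizes $f+\gamma\|F\|$ for no $\gamma>0$. Then (H) holds for every rational $\sigma>0$.*

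*Proof* (1) By (4.1), the minimizer in (2.1) is unique, so Danskin's theorem shows that $\Psi$ is $C^1$ on $(0,\sqrt a)$. Define $r_1$ by $\phi(r_1^2)=2\sigma\theta(1)$.

For $r\ge r_1$ the minimizer is $1$, and $\Psi(r)=\phi(r^2)/2+\sigma\beta(1)$ is convex. For $r<r_1$ the minimizer is interior. By Lemma 4.1, either (H) holds or $\Psi$ is convex on $[0,r_1)$ as well. In the latter case $\Psi$ is convex and nondecreasing everywhere, so $\bar f$ is convex.

(2) If $\theta'<0$ near zero, then $\beta'(\varepsilon)\ge c\varepsilon^{-2}$ there for some $c>0$. This contradicts the continuity of $\beta$ at zero, so $\theta'>0$ near zero. By (2.2), Lemma 4.1 applies for small $r_1$.

If (H) failed, $\Psi$ would be convex near zero, and so $\Psi(r)=O(r)$. Replacing $\sigma$ by $\sigma'$ multiplies $\Psi$ by at most $\max\{1,\sigma'/\sigma\}$. As $x\to x^*$, the minimizing $\varepsilon$ for $\sigma'$ tends to zero by (2.2). Hence, for some $\gamma$ and all $x$ in the box near $x^*$,

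$$f(x)+\gamma\|F(x)\|\ge\widetilde f_{\sigma'}(x,\varepsilon)\ge f(x^*).$$

This contradicts the hypothesis. $\square$

**Corollary 4.1** *Let $\beta=\varepsilon^b$ with rational $b\in(0,1]$, and let $(\phi,\beta)$ be regular.*

(1) *If $b<1$, all four conclusions of Theorem 3.1 hold for every rational $\sigma>0$.*

(2) *If $b=1$ and $\sqrt{\phi(r^2)}$ is convex, then $\bar f$ is convex for all convex instances and all $\sigma$.*

(3) *If $b=1$ and $\sqrt{\phi(r^2)}$ is not convex, then conclusions (1)–(3) of Theorem 3.1 hold for all large rational $\sigma$.*

*Proof* Here $\theta=b\varepsilon^{1+b}$. On $(0,r_1)$, where $\phi(r_1^2)=2\sigma b$, the function $\Psi$ is a positive multiple of $\phi(r^2)^{b/(1+b)}$.

If $b<1$, then $r\Psi'(r)/\Psi(r)\to2b/(1+b)<1$ as $r\downarrow0$. So $\Psi(r)/r$ is strictly decreasing on some interval $(0,r')$ with $r'\le r_1$, and $\Psi$ is not convex on $[0,r')$. Lemma 4.1 gives (H) with $r_0<r'$.

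If $b=1$, then $\Psi(r)=\sqrt{2\sigma\phi(r^2)}$ on $(0,r_1)$, and $r_1\uparrow\sqrt a$ as $\sigma\to\infty$. Both assertions follow from the proof of Theorem 4.1(1). $\square$

On a bounded box, Algorithm 5.1 of [15] stops exactly when the global minimizer it finds has $\varepsilon=0$. For $b<1$, it is therefore NP-hard to tell whether that algorithm goes past its first iteration on a linear program.

## 5 Methods for the penalty subproblem

For a convex instance, fixing $\varepsilon>0$ leaves a convex program in $x$. A grid in $\varepsilon$ attains the exponent in Theorem 3.1(2).

Our counts of convex programs apply to both barrier-type and exterior-type functions. To convert them into running times we use the following condition.

**Assumption (T)** The function $\phi$ is computable on $[0,+\infty)$ and has a bounded derivative.

**Theorem 5.1** *Let $\beta=\varepsilon^b$ with rational $b\in(0,1]$. For every convex instance, a $\delta$-optimal solution is obtained by solving*

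$$O\big((1+\Omega/\delta)^{1/2}\log(2+\sigma/\delta)\big)$$

*convex programs. Under (T), linear instances take time $(1+\Omega/\delta)^{1/2}L^{O(1)}$.*

*Proof* Let $\tau=(1+\Omega/\delta)^{-1/2}$. Choose a grid $1=\varepsilon_0>\dots>\varepsilon_J$ with consecutive ratios in $[1+\tau/2,1+\tau]$, stopping as soon as $\sigma\beta(\varepsilon_J)\le\delta$. Its size is as stated. Minimize over $x$ at each grid point and return the best result.

Let $(x^*,\varepsilon^*)$ be a global minimizer. If $\varepsilon^*=1$, it lies on the grid. If $\varepsilon^*\le\varepsilon_J$, raising it to $\varepsilon_J$ increases the value by at most $\delta$. Otherwise $\varepsilon^*$ is interior, and stationarity gives

$$A:=\frac{\phi(\|F(x^*)\|^2)}{2\varepsilon^*}=\sigma\varepsilon^*\beta'(\varepsilon^*).$$

Comparison with a feasible point shows that $A\le\Omega$. Some grid point equals $\mu\varepsilon^*$ with $1\le\mu\le1+\tau$. By concavity of $\beta$, moving to it increases the value by at most

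$$A(\mu^{-1}-1)+A(\mu-1)\le\Omega\tau^2\le\delta.$$

For the time bound, use $\delta/2$ in place of $\delta$, choose grid points of polynomial length, and solve each program within $\delta/2$ by (F2). $\square$

To do better we must change $\beta$. By Theorem 4.1(2), a regular $\beta$ must oscillate if it is to avoid the lower bounds and keep the additional exactness of $\varepsilon^b$. For $c>0$ define

$$\beta_{b,c}(\varepsilon)=\varepsilon^b\exp\Big(\frac b{2c}\big(1-\cos(c\log\varepsilon)\big)\Big),\qquad\beta_{b,c}(0)=0.\tag{5.1}$$

**Theorem 5.2** *Suppose that $r\mapsto\phi(r^2)^p$ is convex for a rational $p\in[1/2,1)$, and put $q=p/(1-p)$. Let $b\in(0,1]$ and $c\ge\max\{80/b,6q\}$ be rational, and let $\beta=\beta_{b,c}$.*

(1) *We have $\beta'\ge b/2$ and $\varepsilon^b\le\beta(\varepsilon)\le e^{b/c}\varepsilon^b$. For any problem $(P)$ and feasible $x^*$, the point $(x^*,0)$ is a local (global) minimizer for all large $\sigma$ with this $\beta$ if and only if it is one with $\varepsilon^b$.*

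(2) *For every convex instance, a $\delta$-optimal solution is obtained by solving $O(\log(2+\sigma/\delta))$ convex programs, where the constant depends only on $b$ and $c$. Under (T), linear instances take time $L^{O(1)}$.*

*Proof* Write $t=\log\varepsilon$ and $\beta=e^{\chi(t)}$. Then

$$\chi'(t)=b\big(1+\tfrac12\sin ct\big)\in[b/2,3b/2],\qquad\chi''(t)=\tfrac12bc\cos ct.$$

The inequalities in (1) follow. They place the new penalty function between the old ones with parameters $\sigma$ and $e^{b/c}\sigma$. All three agree at $\varepsilon=0$, which proves the rest of (1).

For (2), we first show that, for any $A>0$, every minimizer $t^*$ of $Ae^{-t}+\sigma e^{\chi(t)}$ over $t\le0$ satisfies

$$\cos ct^*\ge1/2.\tag{5.2}$$

This is clear if $t^*=0$. Otherwise put $S=\sigma e^{bt^*}$. Stationarity gives $Ae^{-t^*}\le\frac32e^{1/c}S\le2S$.

Let $W(t)=Ae^{-t}+\sigma e^{bt}$, and enclose $t^*$ between consecutive nonpositive multiples of $2\pi/c$. On this interval $W''\le W\le3Se^{2\pi/c}\le4S$. By the error bound for linear interpolation, the value of $W$ at one of the endpoints is at most

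$$W(t^*)+\tfrac18(2\pi/c)^2\,4S\le W(t^*)+20S/c^2.$$

The objective equals $W$ at both endpoints. At $t^*$ it is at least $W(t^*)+Sb(1-\cos ct^*)/(2c)$. Minimality therefore gives $1-\cos ct^*\le40/(bc)\le1/2$, which is (5.2).

It follows that an optimal $\varepsilon^*$ is either zero or lies in one of the intervals

$$I_j=\{\varepsilon\in(0,1]\mid|c\log\varepsilon+2\pi j|\le\pi/3\},\qquad j=0,1,\dots$$

Next we show that the subproblem restricted to $I_j$ is convex in $(x,\eta)$, where $\eta=\varepsilon^q$. On $I_j$,

$$\frac{d}{dt}\log\frac{d\beta}{d\eta}=\chi'+\frac{\chi''}{\chi'}-q\ge\frac c6-q\ge0,$$

so $\beta$ is convex in $\eta$. The function $\Gamma(x)=\phi(\|F(x)\|^2)^p$ is convex, and

$$\frac{\phi(\|F(x)\|^2)}{2\varepsilon}=\frac\eta2\Big(\frac{\Gamma(x)}\eta\Big)^{1/p}.$$

The right side is the perspective of a convex power and is nondecreasing in $\Gamma\ge0$. It is therefore jointly convex in $(x,\eta)$.

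Let $J\ge0$ be least with $\sigma e^{-2\pi bJ/c}\le\delta$, and solve the convex programs for $I_0,\dots,I_J$. If $\varepsilon^*$ lies in none of these intervals, raising it to $e^{-2\pi J/c}\in I_J$ costs at most $\delta$. The best result is thus $\delta$-optimal.

Under (T), each objective is computable and has a Lipschitz constant of polynomial length. The interval endpoints and the output can be rounded, and (F2) gives the time bound. $\square$

Since $\beta_{b,c}'\ge b/2$, the requirement on $\beta$ in Theorems 3.1 and 5.1 of [15] is met. Since $\beta_{b,c}\ge\varepsilon^b$, the requirement in Theorem 4.1(1) of [15] is met whenever $\varepsilon^b$ meets it.

## 6 Examples

The six functions proposed in [15] are

$$\phi_1=\frac t{(1-t/a)^\alpha},\quad\phi_2=\tan t,\quad\phi_3=-\log(1-t),$$

$$\phi_4=t,\quad\phi_5=e^t-1,\quad\phi_6=\frac{\sqrt{t^2+4}+t}2-1.$$

We take rational $a$ and $\alpha\ge1$ in $\phi_1$. In $\phi_3$ we use the only exponent of $t$ for which $\phi_3'(0)>0$. All six are smooth and computable on compact subintervals, and $\phi_4,\phi_6$ satisfy (T).

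**Example 6.1** Each of $\phi_1,\dots,\phi_5$ has a power series $\sum_{i\ge1}a_it^i$ with $a_i\ge0$. Hence $\sqrt{\phi(r^2)}$ is the $\ell_2$ norm of the nonnegative convex functions $\sqrt{a_i}\,r^i$, and is convex. Corollary 4.1(2) applies, and Theorem 5.2 applies with $p=1/2$.

**Example 6.2** The function $\sqrt{\phi_6(r^2)}-r$ is negative for $r>0$ and tends to zero at infinity. It is therefore not convex, so $\phi_6$ gives a hard subproblem for large $\sigma$ even with $\beta=\varepsilon$. On the other hand, $1/2\le\phi_6'\le1$. For $\psi(r)=\phi_6(r^2)$ and $t=r^2$ this gives

$$\frac{\psi\psi''}{(\psi')^2}\ge\frac{\phi_6(t)}{2t\phi_6'(t)}\ge\frac14.$$

Thus $\psi^{3/4}$ is convex, and Theorem 5.2 applies with $p=3/4$.

The single choice

$$\beta_*(\varepsilon)=\sqrt\varepsilon\,\exp\Big(\frac{1-\cos(160\log\varepsilon)}{640}\Big),\qquad\sqrt\varepsilon\le\beta_*(\varepsilon)\le1.004\sqrt\varepsilon,$$

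therefore serves all six functions. Table 1 collects the results. In it, "hard" means that conclusions (1)–(3) of Theorem 3.1 hold.

**Table 1** The penalty subproblem of a linear program, with $\omega=0$

| | $\beta=\varepsilon$ | $\beta=\sqrt\varepsilon$ | $\beta=\beta_*$ |
|---|---|---|---|
| $\phi_1,\dots,\phi_5$ | one convex program | hard for every $\sigma$ | $O(\log(2+\sigma/\delta))$ convex programs |
| $\phi_6$ | hard for large $\sigma$ | hard for every $\sigma$ | $O(\log(2+\sigma/\delta))$ convex programs |

The middle column contains all three penalty functions tested in [15]. These are worst-case statements about high accuracy, and they do not conflict with the small experiments reported there.

## References

1. Dolgopolik, M.V.: Smooth exact penalty functions: a general approach. Optim. Lett. **10**, 635–648 (2016)
2. Dolgopolik, M.V.: Smooth exact penalty functions II: a reduction to standard exact penalty functions. Optim. Lett. **10**, 1541–1560 (2016)
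3. Dolgopolik, M.V.: A unifying theory of exactness of linear penalty functions II: parametric penalty functions. Optimization **66**, 1577–1622 (2017)
4. Ge, D., Jiang, X., Ye, Y.: A note on the complexity of $L_p$ minimization. Math. Program. **129**, 285–299 (2011)
5. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
6. Huyer, W., Neumaier, A.: A new exact penalty function. SIAM J. Optim. **13**, 1141–1158 (2003)
7. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
8. Magnanti, T.L., Stratila, D.: Separable concave optimization approximately equals piecewise linear optimization. In: IPCO 2004, LNCS 3064, pp. 234–243. Springer, Berlin (2004)
9. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)
10. Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103–120 (2013)
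11. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
12. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
13. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
14. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
15. Wang, C., Ma, C., Zhou, J.: A new class of exact penalty functions and penalty algorithms. J. Glob. Optim. **58**, 51–73 (2014)
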